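# The Law of One Price in Graphical Economies

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a graphical economy, consumers trade only with their neighbors and every seller has her own prices. We ask when such an economy nevertheless behaves as a single competitive market, and show that the answer has a critical dimension. For exchange economies with any fixed number of goods, a money good, and consumers who obey a law of demand, we prove that: (1) on every planar network of bounded degree, an arbitrarily small random perturbation of the endowments leaves most sellers in markets of bounded size, so their price impact does not vanish as the economy grows; (2) on lattices of dimension three or more, with $n$ independent, identically distributed consumers and a large enough constant degree, all but a small fraction trade at *exactly* the same prices and have price impact $O(1/n)$; (3) a single price also emerges on expanders. Income effects and complementary goods are permitted.

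## 1 Introduction

Since Cournot [1838], a market has been understood as a region over which trade equalizes the price of a good. Competitive theory assumes that the whole economy is one such region. This *law of one price* also underlies the usual defense of price-taking: a change in one trader's supply is absorbed by everyone, so its effect on the price vanishes in a large economy (Roberts and Postlewaite [1976]).

Kakade, Kearns and Ortiz [2004] removed the assumption. In their *graphical economies*, goods move only along the edges of a graph, and each seller's prices must clear her own local market. A principal aim of the model was to explain price differences by the structure of the network. They proved that equilibria exist and gave examples in which prices differ. This leaves a basic question. When every consumer has only a bounded number of trading partners, which networks knit the local markets into a global one?

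We show that the answer turns on dimension. Place a town of $m$ random consumers at each site of a lattice, and let adjacent towns trade. In three dimensions, once $m$ exceeds a constant, most of the economy trades at one exact price, however large the lattice. In two dimensions no constant $m$ suffices, and no other planar arrangement of bounded degree does better.

Our main contributions are:

- A proof that planar economies *fragment* (Theorem 1). For any amount of noise in the endowments, most sellers share their price with only a bounded number of others. The theorem needs no regularity in the graph, and covers every bounded-degree family that excludes a minor.
- A proof that a *world price* emerges on lattices of dimension at least three (Theorem 2). The fraction of consumers left out is exponentially small in $m$, and no single consumer can dislodge the world price. A simpler argument gives a world price on expanders (Theorem 3).
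- Two tools valid on every graph. The equilibrium is a Lipschitz function of the consumers' characteristics, with a constant independent of the graph. A seller's price impact is the reciprocal of the size of her market, up to constants and the degree.

These results need stronger assumptions than the existence of equilibrium does. One good must take most of each budget, and substitution effects must dominate income effects. Section 3 states this precisely.

## 2 A Brief History of Price Variation and Random Fields

The closest work on price variation is that of Kakade, Kearns, Ortiz, Pemantle and Suri [2004], who studied identical buyers and sellers of a single good on a bipartite graph. There all prices agree exactly when the graph has a perfect matching. Dense enough random graphs therefore show no variation, while preferential attachment graphs can show a great deal. Later papers added network formation (Even-Dar et al. [2007]) and resale (Andrade et al. [2021]). To our knowledge, no threshold in the dimension was known for graphical economies.

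Related questions arise for fixed demands. Hajek [1996] studied load balancing on infinite networks and introduced *load percolation*, which is associated with infinite sets of nodes of equal load. Dimension two is also special for matching random points to a grid (Leighton and Shor [1989], Shor and Yukich [1991]). Matching *all* the points requires a growing range in every dimension. We keep the degree constant, so we must allow exceptional regions with their own prices.

The mechanism behind our results comes from statistical physics. Imry and Ma [1975] predicted that a weak random field destroys magnetic order in two dimensions but not in three. Aizenman and Wehr [1990] proved the first half, and Dario et al. [2021] made it quantitative for general spin systems on the square lattice. The second half was proved by Imbrie [1985] and Bricmont and Kupiainen [1988], after coarse-graining estimates of Chalker [1983] and Fisher et al. [1984]. Ding and Zhuang [2021] found a short proof by applying those estimates to a non-linear function of the field. Their method, and its generalization by Chen et al. [2025], relies on a symmetry between phases.

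These theorems do not apply to our economies. We are given no energy that the equilibrium minimizes, and no symmetry between high and low prices. Complementary goods also rule out monotone comparison arguments. We keep the physicists' geometric ideas, and credit them where they appear, but base both proofs on the Lipschitz property of equilibrium.

## 3 Graphical Economies with Money

There are $n$ consumers, who are the vertices of a connected graph $G$. The set $N(i)$ consists of $i$ and her neighbors. The goods are $0,1,\dots,k$. We call good $0$ *money*, although it is consumed and traded like any other.

Consumer $j$ owns an amount $e^j_h\in[e_-,e_+]$ of good $h$, where $e_->0$, and offers it at price $p^j_h$. Consumer $i$ buys $x^{ij}_h\ge0$ from each $j\in N(i)$. Her utility depends on the totals $x^i_h=\sum_jx^{ij}_h$. At a *graphical equilibrium*, each consumer maximizes utility subject to spending at most the value of her endowment at her own prices, and $\sum_ix^{ij}_h=e^j_h$ for all $j$ and $h$.

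The *buying price* of $i$ is $q^i_h=\min_{j\in N(i)}p^j_h$, and her *net purchase* is $z^i_h=x^i_h-e^i_h$. For a set $S$ of consumers, $z_h(S)=\sum_{i\in S}z^i_h$ is its *net import*, and $x_h(S)$ and $e_h(S)$ are defined likewise. The vectors $p^i,q^i,e^i,x^i,z^i$ list goods $1,\dots,k$ only. Without superscripts they list all consumers. All norms are Euclidean.

**Assumption I** *(Utilities).* Each utility function is non-negative, continuous, quasi-concave, positive on positive bundles, and strictly increasing wherever it is positive. At positive prices and wealth the optimal bundle is unique.

Let $D_i(q,w)\in\mathbb R^k_+$ be the non-money part of this bundle when money costs $1$, the other goods cost $q$, and wealth is $w$. Assumption I makes all equilibrium prices positive and gives two facts:

1. A consumer buys a good only from her cheapest neighbors.
2. Since every seller sells something, $p^j_h=\max_{i\in N(j)}q^i_h$, and $j$ sells only to neighbors who attain this maximum.

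**Assumption II** *(Money).* There is a positive $\alpha\le (e_-/e_+)^2/(4k)$ such that $q\cdot D_i(q,w)\le\alpha w$ for all positive $q$ and all $w\ge e_-$.

Put $p_+=2\alpha e_+/e_-$, so that $kp_+e_+\le e_-/2$.

**Assumption III** *(Law of Demand).* There are positive constants $p_-<p_+$, $x_+$, $A$, $\gamma$ and $\mu$ such that the following hold for all $i$ and for wealth in $[e_-,3e_+/2]$.

- *(Desirability)* If $q\in(0,p_+]^k$ and its least coordinate $q_h$ is at most $p_-$, then the demand for $h$ exceeds $e_+$.
- *(Substitution)* On $P=[p_-,p_+]^k$, each coordinate of $D_i$ is at most $x_+$. The function $D_i$ is $A$-Lipschitz in $q$ and $\gamma$-Lipschitz in $w$, and
$$(q'-q)\cdot\big(D_i(q',w)-D_i(q,w)\big)\le-\mu\|q'-q\|^2 .$$
- *(Dominated Income Effects)* With $\kappa=\sqrt{x_+/e_-}$, we have $\gamma\sqrt k\,e_+\kappa\le\mu/2$.

This is Marshall's setting of goods that take a small share of the budget (see Vives [1987]). A standard example is the utility $x_0^{1-\alpha}\,\mathrm{CES}(x_1,\dots,x_k)^\alpha$. For any elasticity of substitution in $(0,\infty)$, it satisfies Assumptions I–III once $\alpha$ is small enough (Section 8.6).

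**Assumption IV** *(Random Types).* Each consumer independently draws a type $\theta^i$ uniformly from $[0,1]^\nu$, where $\nu>k$. Her endowment is $e^i_h=\bar e^i_h+\varepsilon\theta^i_h$ for $h=0,\dots,k$, where $\varepsilon>0$. Any remaining coordinates determine her utility function, and $D_i(q,w)$ is $A\varepsilon$-Lipschitz in them on $P\times[e_-,3e_+/2]$. Assumptions I–III hold for all types with the same constants.

The economy is *homogeneous* if $\bar e^i$ and the map from types to utilities are the same for all consumers. Otherwise these may be chosen adversarially.

Assumptions I–IV are in force from now on. The letters $C$ and $c$ denote positive constants that may change from line to line. Unless we say otherwise, they depend only on $k$, $\nu$ and the constants above, and not on $\varepsilon$ or the graph.

We use two standard facts about a $\Lambda$-Lipschitz function $f$ on a unit cube of any dimension. First, $f$ is differentiable almost everywhere, and its gradient vanishes almost everywhere on any given level set. Second, under the uniform measure,
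$$\Pr\big(|f-\mathbb Ef|\ge t\big)\le2\exp(-\pi t^2/\Lambda^2).\tag{1}$$
This is Gaussian concentration (Ledoux [2001]) transported by the normal distribution function.

## 4 Markets and Price Impact

We begin with properties that hold on every graph. The first is that money has one price, which gives all other prices a common unit.

**Lemma 1.** *(Money) A graphical equilibrium exists. At every equilibrium all sellers charge the same price for money. When that price is normalized to $1$, every $p^j$ lies in $P$.*

The proof is in Section 8.1. We use this normalization throughout. Every wealth $e^i_0+p^i\cdot e^i$ then lies in $[e_-,3e_+/2]$.

### 4.1 Stability of Equilibrium

Take equilibria of two economies on the same graph. Mark the second with primes, and write $\delta p=p'-p$ and so on. Let
$$g^i=D_i'\big(q'^i,\ e'^i_0+p'^i\cdot e'^i\big)-D_i\big(q'^i,\ e^i_0+p'^i\cdot e^i\big)$$
be the difference between the two demands of consumer $i$ at the same prices.

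**Lemma 2.** *(Stability) We have $\|\delta p\|\le\kappa\|\delta q\|$, $\ \|\delta x\|\le C\|\delta q\|+\|g\|$, and*
$$\tfrac\mu2\|\delta q\|^2\le-\,\delta p\cdot\delta e+\|g\|\,\|\delta q\|.\tag{2}$$
*Consequently the equilibrium values of $p$, $q$, $x$ and $z$ are unique, and they are $C\varepsilon$-Lipschitz functions of the type profile $\theta$.*

*Proof.* We first treat one good at a time and omit its index. By Fact 1 and clearance, $q\cdot x=p\cdot e$ and $q'\cdot x'=p'\cdot e'$. Since $q^i\le p^j$ for $j\in N(i)$, we also have $q\cdot x'\le p\cdot e'$ and $q'\cdot x\le p'\cdot e$. Hence
$$\delta q\cdot\delta x\ge\delta p\cdot\delta e.\tag{3}$$
If $x'^{ij}>0$, then $\delta q^i=p'^j-q^i\ge\delta p^j$. Therefore
$$e_-\sum_j(\delta p^j)_+^2\le\sum_{i,j}x'^{ij}(\delta p^j)_+^2\le x_+\sum_i(\delta q^i)_+^2 .$$
Exchanging the two economies gives the same bound for the negative parts. Summing over goods gives $\|\delta p\|\le\kappa\|\delta q\|$, and gives (3) for the full vectors.

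Now let $w^i=e^i_0+p^i\cdot e^i$ and write
$$\delta x^i=\big[D_i(q'^i,w^i)-D_i(q^i,w^i)\big]+\big[D_i(q'^i,w^i+\delta p^i\cdot e^i)-D_i(q'^i,w^i)\big]+g^i .$$
Taken over all $i$, the second bracket has norm at most $\gamma\sqrt k\,e_+\|\delta p\|\le\frac\mu2\|\delta q\|$. This proves the bound on $\|\delta x\|$. It also gives $\delta q\cdot\delta x\le-\frac\mu2\|\delta q\|^2+\|g\|\|\delta q\|$, which together with (3) proves (2).

Finally, (2) implies $\|\delta q\|\le\frac2\mu(\kappa\|\delta e\|+\|g\|)$, and both $\|\delta e\|$ and $\|g\|$ are at most $C\varepsilon\|\delta\theta\|$. □

### 4.2 Price Impact

Fix a good $h\ge1$. The *market* of $j$ is the set $M_j=\{l:p^l_h=p^j_h\}$ of all sellers, anywhere in the graph, who charge her price. Let $K_j\subseteq M_j$ consist of those reachable from $j$ within $M_j$ by steps of graph distance at most two.

Let $v_j=v_j(\theta)$ be the direction in type space that gives $j$ one more unit of $h$ and takes away its value in money. Its only non-zero entries are $1/\varepsilon$ at $\theta^j_h$ and $-p^j_h/\varepsilon$ at $\theta^j_0$. Write $T_j$ for the derivative along $v_j$. The *price impact* of $j$ is
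$$I_j=-T_jp^j_h,$$
the rate at which her price falls as she brings more to market.

**Lemma 3.** *(Price Impact) At every point where the equilibrium is differentiable,*
$$\|T_jp\|^2+\|T_jx\|^2\le CI_j.\tag{4}$$
*If $G$ has maximum degree $\Delta$, then almost surely*
$$\frac{c}{(\Delta+1)|K_j|}\le I_j\le\frac C{|M_j|}.$$

*Proof.* Apply Lemma 2 to $\theta$ and $\theta+tv_j$. The two wealths in the definition of $g^j$ differ by $t\,\delta p^j_h=O(t^2)$, and $g^i=0$ for $i\ne j$. Dividing (2) by $t^2$ and letting $t\to0$ gives $\frac\mu2\|T_jq\|^2\le I_j$. The other two bounds of Lemma 2 then give (4).

Almost surely $T_jp^l_h=T_jp^j_h$ for all $l\in M_j$, because $\theta$ lies in the zero set of $p^l_h-p^j_h$. So (4) gives $|M_j|I_j^2\le CI_j$, which is the upper bound.

For the lower bound, let $B$ be the set of consumers with a cheapest neighbor for $h$ in $K_j$. All cheapest neighbors of such a consumer are in $K_j$. Under a small change of types, each set of cheapest neighbors can only shrink. Hence, with these two sets held fixed, $x_h(B)=e_h(K_j)$ throughout a neighborhood of $\theta$. Differentiating gives $1=T_jx_h(B)\le\sqrt{C|B|I_j}$. It remains to note that $|B|\le(\Delta+1)|K_j|$. □

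On graphs of bounded degree, then, a seller has negligible price impact exactly when she shares her price with many others.

## 5 Fragmentation in Two Dimensions

**Definition 1.** *A family of connected graphs is* two-dimensional *if there are constants $\Delta$ and $C_0$ with the following property. All degrees are at most $\Delta$, and for every $r$, every $n$-vertex member can be partitioned into blocks of at most $r$ vertices with at most $C_0n/\sqrt r$ edges between blocks.*

Planar graphs of bounded degree have this property (Lipton and Tarjan [1980]). So do bounded-degree graphs that exclude a fixed minor (Alon et al. [1990]), and tori of dimension one or two. The property survives, with new constants, if each vertex is replaced by a town of fixed size, or if trade is extended to any fixed distance.

**Theorem 1.** *(Fragmentation) Fix a two-dimensional family, the constants of Assumptions I–IV including $\varepsilon$, and $\rho>0$. There is an $n_0$ such that, for every economy on a graph of the family and every good $h\ge1$,*
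$$\mathbb E\,\#\{j:|M_j|>n_0\}\le\rho n .$$

By Markov's inequality, the largest set of sellers who agree on the price of $h$ has size $o(n)$ in probability. By Lemma 3, all but $\rho n$ sellers in expectation have price impact at least $c/((\Delta+1)n_0)$, however large $n$ is.

### 5.1 Why Two Dimensions Are Critical

We first give the intuition, which follows Imry and Ma [1975]. At a common price, the net demand of $b$ random consumers fluctuates by about $\sqrt b$. Goods cannot be resold, so their net import is at most proportional to the size of their boundary. For a cube in $d$ dimensions this is $b^{1-1/d}$. The two quantities are comparable when $d=2$, and then a large enough fluctuation must move the price.

The difficulty is that it need not move the price *of a large market*. The shock might be absorbed by small markets scattered through the region, or by the prices of other goods. We therefore add supply only to sellers who are already in large markets. If such sellers are common, prices barely respond, and the extra supply must leave through a boundary too small to carry it.

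This perturbation depends on the equilibrium, so we must also show that it keeps typical economies typical. The use of a statistically small perturbation to force a fluctuation is in the spirit of Aizenman and Wehr [1990] and Chatterjee [2019].

### 5.2 Proof of Theorem 1

In this subsection constants may also depend on $\varepsilon$, $\Delta$ and $C_0$.

We need a Lipschitz substitute for the event that $K_j$ is large. The ball $B(j,2s)$ of radius $2s$ has at most $V_s=(\Delta+1)^{2s}$ vertices. For integers $s\ge1$, define
$$f_{j,s}=\min\Big\{1,\ \frac1s\sum_{l\in B(j,2s)}\big(1-V_s|p^l_h-p^j_h|\big)_+\Big\},$$
$$\beta_j=\theta^j_0(1-\theta^j_0)\,\theta^j_h(1-\theta^j_h),\qquad F_{j,s}=\beta_j\min_{u\le s}f_{j,u}.$$
Then $F_{j,s}$ lies in $[0,1]$, is non-increasing in $s$, and equals $\beta_j$ when $|K_j|\ge s$. Each $F_{j,s}$ involves at most $V_s$ prices, and each price enters at most $V_s$ of them. By Lemma 2, the vector $(F_{j,s})_j$ is therefore Lipschitz in $\theta$, with a constant that depends on $s$ but not on the graph.

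The next lemma says that sellers with large $F_{j,s}$ have small price impact. Its proof resembles the estimate of Wegner [1981].

**Lemma 4.** $\mathbb E[F_{j,s}I_j]\le C/s$.

*Proof.* Let $\chi$ truncate a real number to $[-1/V_s,1/V_s]$, and let $\Phi=\sum_{l\in B(j,2s)}\chi(p^l_h-p^j_h)$. Then $|\Phi|\le1$. Let $n_j$ be the number of $l\in B(j,2s)$ with $|p^l_h-p^j_h|<1/V_s$. Summing over those $l$ and using (4), we have almost surely
$$T_j\Phi=\sum_l\big(I_j+T_jp^l_h\big)\ge n_jI_j-\sqrt{Cn_jI_j}\ge\tfrac12n_jI_j-C.$$
The vector field $\beta_jv_j$ has bounded divergence, and its normal component vanishes on the boundary of the cube. Integration by parts gives
$$\mathbb E[\beta_jT_j\Phi]=-\mathbb E[\Phi\,\mathrm{div}(\beta_jv_j)]\le C.$$
Thus $\mathbb E[\beta_jn_jI_j]\le C$, and the lemma follows because $F_{j,s}\le\beta_jn_j/s$. □

**Lemma 5.** *(Small Perturbations) Let $U$ be a $\Lambda$-Lipschitz vector field on a unit cube, with at most $2b$ components that are not identically zero. Suppose each component vanishes where the corresponding coordinate is $0$ or $1$. Let $0\le t\le R/\sqrt b$ and $t\Lambda\le1/2$. Then $\theta^t=\theta+tU(\theta)$ lies in the cube, and for every event $\mathcal B$ and every $y>0$,*
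$$\Pr(\theta^t\in\mathcal B)\le \exp(y)\Pr(\mathcal B)+\frac{1+2R^2\Lambda^2}{y}.$$

The proof is in Section 8.2. We now prove the theorem in four steps.

*Step 1: a limiting density.* By Lemma 3, $|M_j|\le C|K_j|$ almost surely. So if the theorem fails, there is a sequence of economies such that, in the $N$-th, the average over $j$ of $\Pr(|K_j|\ge N)$ is at least $\rho$. Pass to a subsequence along which
$$a_s=\lim\frac1n\sum_j\mathbb EF_{j,s}$$
exists for every $s$. These numbers decrease to a limit $a$. If $\beta_*>0$ satisfies $\Pr(\beta_j<\beta_*)\le\rho/2$, then $a\ge\beta_*\rho/2>0$.

For $u\ge s$ and $\tau>0$ we have $F_{j,s}\mathbf 1\{I_j>\tau\}\le F_{j,s}-F_{j,u}+F_{j,u}I_j/\tau$. Applying Lemma 4 and letting $u\to\infty$ gives
$$\limsup\frac1n\sum_j\mathbb E\big[F_{j,s}\mathbf 1\{I_j>\tau\}\big]\le a_s-a\qquad\text{for all }s\text{ and all }\tau>0.\tag{5}$$

*Step 2: a block.* We choose parameters in the following order, each in terms of the earlier ones:

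- a small $\eta>0$, and $R>640\,e_+C_0/a^2$;
- an $s$ with $a_s-a<a\eta/40$;
- a small $\zeta>0$;
- an $s'\ge s$ with $a_{s'}-a<a\zeta/10$;
- a large $r$, and $\tau=\eta/r$.

Take an economy far along the sequence, with $n>r$, and partition it as in Definition 1. We claim that some block $Q$, with $b$ vertices and edge boundary $\partial Q$, satisfies
$$\sum_{j\in Q}\mathbb EF_{j,s}\ge\frac{ab}2,\qquad\sum_{j\in Q}\mathbb E[F_{j,s}-F_{j,s'}]\le\frac{\eta b}4,$$
$$\sum_{j\in Q}\mathbb E\big[F_{j,s'}\mathbf 1\{I_j>\tau\}\big]\le\zeta b,\qquad|\partial Q|\le\frac{20C_0b}{a\sqrt r}.$$
Indeed, pick a block with probability proportional to its size. The average of $\mathbb EF_{j,s}$ over the economy exceeds $0.9a$, so the first inequality holds with probability at least $0.4a$. By Markov's inequality and (5), each of the others fails with probability at most $0.1a$.

Since $G$ is connected, $|\partial Q|\ge1$, so $b$ is as large as we like when $r$ is large. An edge carries at most $e_+$ units of $h$ in either direction, and $b\le r$. Hence the net import $Z=z_h(Q)$ satisfies
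$$|Z(\theta)|\le20\,e_+C_0\sqrt b/a\qquad\text{for every }\theta.\tag{6}$$

Call $\theta$ *typical* if the equilibrium is differentiable there and
$$\sum_{j\in Q}F_{j,s}\ge\frac{ab}4,\qquad\sum_{j\in Q}(F_{j,s}-F_{j,s'})\le\frac{\eta b}2,\qquad\sum_{j\in Q}F_{j,s'}\mathbf 1\{I_j>\tau\}\le\frac{\eta b}2 .$$
The first two sums have Lipschitz constant at most $\sqrt b$ times a number depending on $s'$. By (1), the first two conditions fail with probability tending to zero as $r$ grows. The third fails with probability at most $2\zeta/\eta$. So for large $r$, a profile is atypical with probability at most $3\zeta/\eta$.

*Step 3: the perturbation.* Let $U=\sum_{j\in Q}F_{j,s}v_j$. This field satisfies the hypotheses of Lemma 5 with a $\Lambda$ that depends only on $s$. Both $\|U\|$ and $\|\nabla Z\|$ are at most $C\sqrt b$. At a point of differentiability,
$$U\cdot\nabla Z\le-\sum_{j\in Q}F_{j,s}+\sqrt b\,\Big\|\sum_{j\in Q}F_{j,s}T_jx\Big\| .$$

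Suppose $\theta$ is typical, and split the last sum according to whether $I_j>\tau$. The weights $F_{j,s}$ with $I_j>\tau$ add up to at most $\eta b$. Their terms form the derivative of $x$ along a vector of length at most $C\sqrt{\eta b}$, so by Lemma 2 their sum has norm at most $C\sqrt{\eta b}$. By (4), the other terms have total norm at most $b\sqrt{C\tau}\le C\sqrt{\eta b}$. With $\eta$ small in terms of $a$, we conclude that
$$U\cdot\nabla Z\le-\frac{ab}4+C\sqrt\eta\,b\le-\frac{ab}8\qquad\text{at every typical point.}$$

*Step 4: the contradiction.* Let $\theta^t=\theta+tU(\theta)$ for $0\le t\le R/\sqrt b$. For large $r$ we have $t\Lambda\le1/2$. By Lemma 5, $\theta^t$ almost surely avoids any given null set. Thus for almost every pair $(\theta,t)$,
$$\frac d{dt}Z(\theta^t)=U(\theta)\cdot\nabla Z(\theta^t)\le(U\cdot\nabla Z)(\theta^t)+C\Lambda R\sqrt b .$$
Taking expectations,
$$\mathbb E\,\frac d{dt}Z(\theta^t)\le-\frac{ab}8+Cb\Pr(\theta^t\text{ is atypical})+C\Lambda R\sqrt b .$$
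By Lemma 5, the middle term is at most $ab/32$ once $\zeta$ is small in terms of $a$, $\eta$, $R$ and $\Lambda$. The last term is at most $ab/32$ once $r$ is large. Integrating over $t$, the mean of $Z$ falls by at least $aR\sqrt b/16$. By the choice of $R$, this contradicts (6). □

## 6 One Price Beyond Two Dimensions

For a graph $G$, let $G[m]$ be obtained by replacing each vertex with a *town* of $m$ consumers. Two consumers may trade if their towns are equal or adjacent. Let $\mathbb T^d_L$ be the $d$-dimensional torus of side $L$. In this section constants may also depend on $d$, but not on $m$, $L$ or $\varepsilon$.

**Theorem 2.** *(World Price) Let $d\ge3$. There is a $c>0$ such that the following holds for every homogeneous economy on $\mathbb T^d_L[m]$ with $m/\varepsilon^2\ge1/c$. With probability tending to $1$ as $L\to\infty$ through powers of two, there are a price vector $p^*$ and a set $W$ of at least $(1-\exp(-cm/\varepsilon^2))\,n$ consumers such that:*

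1. *Every consumer in $W$ buys and sells every good at exactly the prices $p^*$.*
2. *Every consumer in $W$ has price impact at most $C/n$ in every good.*
3. *If any one consumer's type is replaced by any other type, the members of $W$ still share a price vector, and it is within $C\varepsilon/\sqrt n$ of $p^*$.*

The theorem covers the plain lattice with mild heterogeneity. It also covers any heterogeneity allowed by Assumption IV, once the towns reach a suitable constant size. By Theorem 1, the same consumers on $\mathbb T^2_L[m]$ fragment for every $m$.

**Theorem 3.** *(Expanders) Let $0<\phi\le1$. Suppose every set $S$ of at most half the vertices of $G$ has at least $\phi|S|$ neighbors outside $S$. In a homogeneous economy on $G[m]$ there is a random price vector $p^*$ such that the expected fraction of consumers who do not buy and sell at $p^*$ is at most $C\varepsilon^2/(m\phi^2)$.*

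In particular, on any planar network of large enough towns, adding the edges of a cubic expander creates a world price. Theorem 3 is proved in Section 8.5. That proof also shows that, in a homogeneous economy on *any* $G[m]$, prices are within $O(\varepsilon/\sqrt m)$ of a constant in root mean square. What depends on the geometry is exact agreement, and with it whether price impact vanishes as $n$ grows.

### 6.1 Price Gaps and Trade Imbalances

All consumers of a town have the same buying prices. Call a set $S$ of towns *dear* for good $h$ if $q_h$ is strictly higher at $u$ than at $u'$ whenever $u\in S$ and $u'\notin S$ are at distance at most two.

**Lemma 6.** *If $S$ is dear for $h$, then $z_h(S)$ is at least $e_-m$ times the number of towns outside $S$ that are adjacent to $S$.*

*Proof.* Take a seller in $S$ or adjacent to it. Any two of her neighbors are at distance at most two, so those with the highest buying price are in $S$. By Fact 2, her whole endowment of $h$ is consumed in $S$. □

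On the torus, let $H$ be the graph that joins towns at distance one or two. Call $S$ a *bond* if both $S$ and its complement are non-empty and connected in $H$. Write $\partial S$ for the set of lattice edges leaving $S$.

Any two towns with different buying prices for $h$ are separated by a dear bond. To see this, let $u$ have the higher price and $u'$ the lower. Let $S^0$ be the $H$-component of $u$ among the towns whose price is at least that of $u$. Let $S$ be the complement of the $H$-component of $u'$ in the complement of $S^0$. Every other component of that complement is attached to $S^0$, so $S$ is a bond. Every $H$-edge leaving $S$ starts in $S^0$ and ends at a lower price, so $S$ is dear.

By Lemma 6, every dear bond satisfies
$$z_h(S)\ge c_0m|\partial S|,\qquad\text{where }c_0=e_-/(2d).\tag{7}$$

### 6.2 Proof of Theorem 2

We must show that imbalances as large as (7) are rare. The world price is unknown and depends on the exceptional regions at all scales. We avoid computing it by working with the equilibrium net imports themselves.

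The equilibrium is unique, and the symmetries of the graph act transitively on the consumers, so all $z^i_h$ have the same mean. They add up to zero, so *that mean is zero*. By Lemma 2 and (1), any two fixed sets of towns $S\neq S'$ therefore satisfy
$$\Pr\big(|z_h(S)-z_h(S')|\ge t\big)\le2\exp\Big(-\frac{ct^2}{\varepsilon^2m\,|S\triangle S'|}\Big).\tag{8}$$
Equilibrium trade thus obeys the same tail bound as a sum of independent centered terms. This is all that the coarse-graining method requires.

Put $\lambda=m/\varepsilon^2$. For a town $v$ and an integer $b\ge1$, let $\mathcal S(v,b)$ be the set of bonds $S$ such that $|\partial S|=b$ and $v$ is an endpoint of an edge of $\partial S$. Define
$$Y_{v,b}=\max_{h\ge1}\ \max_{S\in\mathcal S(v,b)}\frac{|z_h(S)|}{c_0mb},$$
where an empty maximum is zero. The next two lemmas are proved in Sections 8.3 and 8.4.

**Lemma 7.** *(Geometry of Bonds) If $S\in\mathcal S(v,b)$, the endpoints of $\partial S$ lie in a lattice-connected set of at most $Cb$ towns. The smaller side of the bond has at most $Cb^2$ towns. For a constant $C_1$, that side and all its neighbors lie within distance $C_1b$ of $v$.*

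**Lemma 8.** *(Imbalances Are Rare) If $d\ge3$ and $\lambda$ exceeds a constant, then $\Pr(Y_{v,b}\ge1/4)\le C\exp(-c\lambda b^{1/4})$.*

Whenever $Y_{v,b}\ge1/2$, *mark* all towns within distance $C_1b$ of $v$. Let $W$ be the set of consumers in unmarked towns.

We first bound the number of marked towns. It is at most
$$\sum_{b\ge1}(Cb)^d\sum_v\min\{1,(4Y_{v,b}-1)_+\}.$$
By Lemma 8, for large $\lambda$ this has mean at most $\exp(-c\lambda)L^d$. Moreover, the mean of the terms with $b>b_0$, divided by $L^d$, tends to zero as $b_0\to\infty$, uniformly in $L$.

Now fix $b$. The two sides of a bond have opposite net imports, so $Y_{v,b}$ is a Lipschitz function of the net purchases within distance $C_1b$ of $v$. The inner sum is therefore $O(L^{d/2})$-Lipschitz in $\theta$, for fixed $b$, $m$ and $\varepsilon$. By (1) it is within $o(L^d)$ of its mean in probability. Applying this for $b\le b_0$, and Markov's inequality to the rest, we find that the marked fraction is at most $2\exp(-c\lambda)$ with probability tending to one. After decreasing $c$, this gives the claimed size of $W$, and also $|W|\ge n/2$.

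By (7), a dear bond in $\mathcal S(v,b)$ forces $Y_{v,b}\ge1$, so its smaller side and all neighbors of that side are marked. Hence no dear bond separates two towns that are each unmarked or adjacent to an unmarked town. All such towns therefore have the same buying prices $p^*$. By Fact 2, the unmarked towns also sell at $p^*$. This proves part 1, and part 2 follows from Lemma 3.

Finally, change one consumer's type. By Lemma 2, $p$ and $z$ move by at most $C\varepsilon$ in norm. The smaller side of a bond in $\mathcal S(v,b)$ has at most $Cmb^2$ consumers, so every $Y_{v,b}$ moves by at most $C/\sqrt\lambda\le1/2$. A dear bond of the new economy thus forces $Y_{v,b}\ge1/2$ in the old one, and the previous paragraph applies with the same $W$. The common price moves by at most $C\varepsilon/\sqrt{|W|}$, which proves part 3. □

## 7 Open Problems on Price Variation

We close with some questions that these results leave open.

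*Barter Economies.* Without Assumption II, the general level of prices may drift across the graph, and our proof of Lemma 2 no longer gives a uniform constant. Is two still the critical dimension for relative prices?

*The Size of Planar Markets.* Theorem 1 gives no explicit value of $n_0$. The analogy with the random field Ising model (Ding and Wirth [2020]) suggests that on the square lattice $\log n_0$ should grow like $(m/\varepsilon^2)^{2/3}$. We have not proved a bound of this form.

*General Networks.* Theorems 1–3 settle the question for tori in terms of their dimension, and for planar graphs and expanders. They do not classify all graphs. Of particular interest are planar networks with sparse long links whose frequency decays with distance.

*Learning the World Price.* Is there a natural local price adjustment rule that discovers $p^*$ and the set $W$, and how many rounds does it need?

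## 8 Appendix: Remaining Proofs and Technical Details

### 8.1 Proof of Lemma 1

Take any equilibrium, scaled so that the highest price of money is $1$.

*Upper bound.* Let $p_{\max}$ be the highest price of any other good, attained by good $h$. Let $B=\{i:q^i_h=p_{\max}\}$, which is non-empty by Fact 2. Each member of $B$ herself charges $p_{\max}$, and so sells only to $B$. Some member therefore consumes at least $e_-$ of $h$. Her wealth buys at least $e_-$ units of money, so Assumption II applies and gives
$$p_{\max}e_-\le\alpha e_+(1+kp_{\max})\le\alpha e_++p_{\max}e_-/4 .$$
Hence $p_{\max}<p_+$.

*Money.* Let $S$ be the set of sellers who charge $1$ for money, and let $S'\subseteq S$ be those with a neighbor outside $S$. Budgets are exhausted and markets clear, so the imports and exports of $S$ have equal value. Each member of $S'$ buys all her money outside $S$, so imports are worth at least $(1-\alpha)e_-|S'|\ge\frac34e_-|S'|$. Only members of $S'$ export, and no outsider buys their money. So exports are worth at most $kp_+e_+|S'|\le\frac12e_-|S'|$. Thus $S'$ is empty, and by connectivity $S$ contains everyone.

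*Lower bound.* Let $p_{\min}$ be the lowest price of any good other than money, attained by good $h$, and let $B=\{i:q^i_h=p_{\min}\}$. Members of $B$ buy $h$ only from sellers who charge $p_{\min}$, and these sellers belong to $B$. Some member therefore consumes at most $e_+$ of $h$. Desirability gives $p_{\min}>p_-$.

*Existence.* Fix the price of money at $1$. For $p\in P^n$, let each consumer demand $D_i(q^i,e^i_0+p^i\cdot e^i)$, divided arbitrarily among her cheapest neighbors. The resulting excess demands form a bounded correspondence with non-empty convex values and a closed graph. Let a price player maximize the value of excess demand over $P^n$. Kakutani's theorem gives a point at which demand exceeds supply only at price $p_+$, and falls short only at price $p_-$.

If demand for some $h$ exceeded supply, the counting argument for the upper bound would give a consumer who demands at least $e_-$ of $h$ at price $p_+$. But her demand is at most $3\alpha e_+/(2p_+)=3e_-/4$. If demand fell short, the counting argument for the lower bound would contradict Desirability. So goods $1,\dots,k$ clear.

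Now let each buyer pay her sellers out of her money endowment, and keep the rest. She can do so because her payments total at most $3\alpha e_+/2\le e_-$. These payments move along edges and clear every local market for money. They leave each consumer with her optimal bundle. □

### 8.2 Proof of Lemma 5

Each component of $U$ is at most $\Lambda$ times the distance of its coordinate from $\{0,1\}$ in absolute value, so $\theta^t$ stays in the cube. Since $t\Lambda\le1/2$, the map $\theta\mapsto\theta^t$ is injective and bi-Lipschitz. Let $J$ be its Jacobian determinant. The change of variables formula gives $\mathbb E[J\,\mathbf 1\{\theta^t\in\mathcal B\}]\le\Pr(\mathcal B)$. In particular $\mathbb EJ\le1$.

If a matrix $X$ has operator norm at most $1/2$, the power series of the logarithm gives $\log\det(\mathrm{Id}+X)\ge\operatorname{tr}X-\|X\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. The derivative of $U$ has at most $2b$ non-zero rows, each of length at most $\Lambda$. Hence $\log J\ge t\operatorname{div}U-2R^2\Lambda^2$.

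The boundary condition gives $\mathbb E\operatorname{div}U=0$. Also $\mathbb E(\log J)_+\le\mathbb EJ\le1$. It follows that $\mathbb E(\log J)_-\le1+2R^2\Lambda^2$, and so $\Pr(\log J<-y)\le(1+2R^2\Lambda^2)/y$. Finally,
$$\Pr(\theta^t\in\mathcal B,\ \log J\ge-y)\le\exp(y)\,\mathbb E[J\,\mathbf 1\{\theta^t\in\mathcal B\}]\le\exp(y)\Pr(\mathcal B).\qquad□$$

### 8.3 Proof of Lemma 7

We may assume $L\ge8$. The first claim uses the cycle-space argument of Timár [2013].

Let $\Gamma\supseteq\partial S$ be the set of $H$-edges leaving $S$. Each has an edge of $\partial S$ on a shortest lattice path between its ends, so $|\Gamma|\le Cb$. Call a cycle *short* if it is a triangle of $H$ or a unit square of the lattice. Modulo two, the cycles of $H$ are generated by the short cycles together with any one axis-parallel loop around the torus in each direction.

Link two edges of $\Gamma$ if they lie on a common short cycle, and let $\Gamma'$ be a connected class of this relation. Every short cycle meets $\Gamma$ an even number of times, always within one class. So it also meets $\Gamma'$ an even number of times.

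If $|\Gamma'|<L$, the loops can be chosen to avoid $\Gamma'$. Then $\Gamma'$ meets every cycle evenly, and so is the $H$-boundary of some set. Both sides of the bond are connected in $H$, which forces $\Gamma'=\Gamma$. Thus either there is only one class, or every class has at least $L$ edges. In the second case there are at most $Cb/L$ classes, and they can be joined by paths of length at most $dL$. In both cases the endpoints of $\Gamma$ lie in a lattice-connected set of at most $Cb$ towns.

It follows that $\partial S$ lies in a cube of side $Cb$ around $v$. If this side is at most $L/2$, the outside of the cube is connected and contains most of the torus, so the smaller side of the bond is inside the cube. Otherwise $L\le Cb$. This proves the claim about distances.

For the claim about size we use an isoperimetric inequality. In a box $Q$ with sides at most $\ell$, join each ordered pair of sites by correcting one coordinate at a time. An edge lies on at most $\ell^{d+1}$ of these paths. Hence
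$$|Q\cap S|\cdot|Q\setminus S|\le\ell^{d+1}\cdot\#\{\text{edges of }\partial S\text{ within }Q\}.\tag{9}$$
By the previous paragraph, the smaller side lies in a cube of side $\ell\le\min(L,Cb)$ and fills at most half of it. By (9) it has at most $2\ell b\le Cb^2$ towns. □

### 8.4 Proof of Lemma 8

We adapt the coarse-graining of Fisher et al. [1984] to the torus. For $\ell=1,2,4,\dots,L$, divide the torus into dyadic cubes of side $\ell$. Given $S\in\mathcal S(v,b)$, let $S_\ell$ be the union of the cubes that are at least half filled by $S$. Then $S_1=S$. Call two cubes that share a face a *split pair* if exactly one of them lies in $S_\ell$.

By (9), the union of a split pair contains at least $c\ell^{d-1}$ edges of $\partial S$. Each edge lies in at most $2d$ such unions. So, for a constant $C_2$, there are at most $n_\ell=\lfloor C_2b/\ell^{d-1}\rfloor$ split pairs.

Call $\ell$ *active* if $\ell<L$ and $n_\ell\ge1$. Since $d\ge3$, active scales satisfy $\ell\le\sqrt{C_2b}$. At the first inactive scale, $S_\ell$ is empty or the whole torus, and so has net import zero. Therefore
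$$z_h(S)=\sum_{\ell\text{ active}}\big(z_h(S_\ell)-z_h(S_{2\ell})\big).\tag{10}$$
A cube of side $2\ell$ on which $S_\ell$ and $S_{2\ell}$ differ must contain a split pair of scale $\ell$. Hence
$$|S_\ell\triangle S_{2\ell}|\le(2\ell)^dn_\ell\le C\ell b.$$

We next count the possible sets $S_\ell$ at an active scale. Such a set is determined, up to complementation, by its split pairs. By Lemma 7, some walk of length at most $Cb$ starts at $v$ and visits every endpoint of $\partial S$. Choose a visited town in each split pair, and list these towns in the order of first visit. The list is described by at most $n_\ell$ displacements in $\mathbb Z^d$ of total $\ell_1$-length at most $Cb$. There are at most $(Cb/n_\ell)^{dn_\ell}$ such descriptions, and each town lies in at most $2d$ pairs of cubes. The same count applies at scale $2\ell$, unless that scale is inactive and offers only two choices. So the number of possible pairs $(S_\ell,S_{2\ell})$ is at most
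$$\exp\big(Cn_\ell\log(2\ell)\big)\le\exp\big(Cb\,\ell^{-3/2}\big),$$
where we have again used $d\ge3$.

Put $t_\ell=c_0mb\,\ell^{-1/4}/30$, so that $\sum_\ell t_\ell<c_0mb/4$. By (8), a given pair has $|z_h(S_\ell)-z_h(S_{2\ell})|\ge t_\ell$ with probability at most $2\exp(-c\lambda b\,\ell^{-3/2})$. For large $\lambda$ this outweighs the number of pairs. By (10) and a union bound over goods, scales and pairs,
$$\Pr(Y_{v,b}\ge1/4)\le2k\sum_{\ell\text{ active}}\exp\big(-c\lambda b\,\ell^{-3/2}\big).$$
The quantity $b\ell^{-3/2}$ is at least $cb^{1/4}$ at the largest active scale, and it grows geometrically as $\ell$ is halved. The right side is therefore at most $C\exp(-c\lambda b^{1/4})$. □

### 8.5 Proof of Theorem 3

Let $\hat p$ and $\hat x$ be the equilibrium prices and consumption when each town trades only internally. Within a town, all buying and selling prices then agree. By Lemma 2, this common vector is a $C\varepsilon/\sqrt m$-Lipschitz function of the types. Let $\bar p$ be its mean, repeated for all consumers, and put $\xi=\|\hat p-\bar p\|$. By (1), $\mathbb E\xi^2\le C\varepsilon^2n/m$.

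We compare this with the true equilibrium. Put $X=\|q-\hat p\|$. Fact 1 gives, for each good,
$$\sum_je^j_h(p^j_h-\bar p_h)^2=\sum_ix^i_h(q^i_h-\bar p_h)^2 .$$
So $\|p-\bar p\|\le\kappa\|q-\bar p\|$, and hence $\|p-\hat p\|\le\kappa X+C\xi$. Splitting $x-\hat x$ as in the proof of Lemma 2 yields
$$\|x-\hat x\|\le C(X+\xi),\qquad(q-\hat p)\cdot(x-\hat x)\le-\tfrac\mu2X^2+C\xi X .$$
Since $q$ is constant on towns, $q\cdot x=p\cdot e\ge q\cdot e=q\cdot\hat x$. Also $\bar p\cdot(x-\hat x)=0$. Therefore
$$0\le(q-\bar p)\cdot(x-\hat x)\le-\tfrac\mu2X^2+C\xi(X+\xi).$$
It follows that $X\le C\xi$ and $\|x-\hat x\|\le C\xi$. So far we have used nothing about $G$.

Let $p^*_h$ be a median of the towns' buying prices for $h$. Let $S^+$ and $S^-$ be the sets of towns strictly above and strictly below it. Both $S^+$ and the complement of $S^-$ are dear. Let $E^+$ consist of $S^+$ and its neighbors, and let $E^-=S^-$. Apply the expansion hypothesis to $S^+$, and to the set of towns of $S^-$ that have no neighbor outside $S^-$. With Lemma 6, this gives
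$$\tfrac12e_-m\phi\,|E^\pm|\le|z_h(S^\pm)|=|x_h(S^\pm)-\hat x_h(S^\pm)|\le C\xi\sqrt{m|E^\pm|}.$$
Thus $|E^\pm|\le C\xi^2/(m\phi^2)$. By Fact 2, towns outside $E^+\cup E^-$ buy and sell $h$ at $p^*_h$. Summing over goods, taking expectations and dividing by the number $n/m$ of towns completes the proof. □

### 8.6 The CES Example

Fix an elasticity $\sigma\in(0,\infty)$. The utility $x_0^{1-\alpha}\,\mathrm{CES}(x_1,\dots,x_k)^\alpha$ satisfies Assumption I and spends the share $\alpha$ on goods $1,\dots,k$. In the variables $y=q/\alpha$, its demand for good $h$ is
$$\frac{w\,s_h(y)}{y_h},\qquad\text{where }s_h(y)=\frac{a_hy_h^{1-\sigma}}{\sum_la_ly_l^{1-\sigma}}.$$
We let the weights $a_h$ range over a fixed compact subset of $(0,\infty)$.

On $(0,2e_+/e_-]^k$, demand for the cheapest good $h$ is at least a constant times $y_h^{-\min(\sigma,1)}$. So Desirability holds with $p_-=\alpha y_-$, for some $y_-$ independent of $\alpha$.

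The derivative of demand with respect to $y$ has the quadratic form
$$v\mapsto-w\big(\sigma\operatorname{Var}_s(v_h/y_h)+(\mathbb E_s[v_h/y_h])^2\big),$$
where $h$ is drawn according to the shares $s$. This form is uniformly negative definite on $[y_-,2e_+/e_-]^k$. Hence $x_+$ and $\gamma$ can be taken independent of $\alpha$, while $\mu$ can be taken proportional to $1/\alpha$. Assumptions II and III therefore hold for all sufficiently small $\alpha$.
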